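\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\opt}{\mathrm{opt}}

\title{Tight Query Bounds for Iteratively Refined Quantum\\ Interior Point Methods for Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum interior point methods (QIPMs) access the constraint matrix in two ways: through quantum queries to a block-encoding, and through classical matrix-vector products that supply residuals for iterative refinement. Iterative refinement and basis preconditioning have been proposed to control the condition numbers in these methods. We determine how far this can go. We give a QIPM that solves a linear optimization problem with $n$ variables to precision $\zeta$ using $\tO(n\min\{\chi,R/\zeta\})$ queries and polylogarithmically many products. Here $\chi$ bounds the norms of the inverse basis matrices, and $R$ bounds the norm of an optimal solution. We prove that this query bound is optimal, up to logarithmic factors, among all algorithms that use polylogarithmically many products. In this model, linear optimization is therefore as hard as solving one linear system, and no harder. We also prove that $\chi$ cannot be replaced by the condition number of the constraint matrix, even if a small constant times $n$ products are allowed. This rules out the bound on the cost of a refinement round used in several earlier analyses.
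\end{abstract}

\section{Introduction}\label{sec:intro}
Linear optimization is a basic test of whether quantum linear algebra can accelerate optimization. A QIPM solves its Newton systems with a quantum linear system algorithm (QLSA) and reads the solutions with a quantum tomography algorithm (QTA). We first fix the problem and the model of computation, and then review what is known.

\begin{definition}[Linear optimization problem, LOP]
Given $A\in\Rb^{m\times n}$ of rank $m$, $b\in\Rb^m$ and $c\in\Rb^n$, the primal and dual problems are
\[
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.
\]
We denote this pair by $\mathrm{LO}(b,c)$ and its value by $\opt$. A triple $(x,y,s)$ is \emph{complementary} if $x,s\ge0$ and $x^Ts=0$. It is a \emph{$\zeta$-solution} if, in addition,
\[
\|Ax-b\|\le\zeta,\qquad \|A^Ty+s-c\|\le\zeta .
\]
\end{definition}

Unmarked norms are Euclidean or spectral, and $\one$ is the all-one vector. A complementary triple is exactly optimal for $\mathrm{LO}(Ax,A^Ty+s)$. If some optimal pair has $\|x^*\|,\|y^*\|\le R$, then weak duality gives $|c^Tx-\opt|\le\zeta(R+\|x\|+\|y\|)$ for every $\zeta$-solution. We write $\kappa_A$ for the condition number of $A$, and put
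\[
\chi_A=\max_B\|A_B^{-1}\|,\qquad \bar\chi=\max_B\|A_B^{-1}A\|_F,
\]
where $B$ ranges over the bases of $A$.

\begin{definition}[Hybrid algorithm]
A \emph{block-encoding} of $A$ with normalization $\alpha$ is a unitary whose top-left block is $A/\alpha$. Unless stated otherwise, $\alpha=1$. A \emph{hybrid algorithm} receives $b$ and $c$ and accesses $A$ in two ways.
\begin{enumerate}
\item A \emph{query} applies a given block-encoding of $A$ or its inverse, possibly controlled.
\item A \emph{product} returns $Av$ or $A^Tv$ exactly, for a classical vector $v$.
\end{enumerate}
It makes at most $Q$ queries and $P$ products, in any order, and may keep quantum memory throughout. It must succeed with probability at least $2/3$ for every block-encoding of $A$.
\end{definition}

The two resources are counted separately because their costs differ. If $A$ is stored in quantum random access memory (QRAM), a query with $\alpha=\|A\|_F$ takes polylogarithmic time \cite{CGJ}, while a product reads the whole matrix. We count classical real operations, including $\exp$ and $\ln$, at unit cost. The notation $\tO$ hides polylogarithmic factors in the dimension, the condition number, the precision and the failure probability.

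Kerenidis and Prakash \cite{KP} introduced QIPMs, and Augustino et al.\ \cite{ANTZ} gave convergent versions that account for tomography errors. Their cost is polynomial in the condition numbers of the Newton systems, which can diverge near the optimal set. Mohammadisiahroudi et al.\ \cite{MFWT} addressed this with iterative refinement \cite{GSW}.

Our starting point is the paper of Mohammadisiahroudi, Wu, Augustino, Carr and Terlaky \cite{MWACT}, which couples iterative refinement with a basis preconditioner. For exact solutions with a fixed basis $\hat B$, it states a bound of
\[
\tO\big(\sqrt n\,m^{1.5}\kappa_{\hat A}\|\hat A\|\,\omega^2L\big)
\]
queries, where $\hat A=A_{\hat B}^{-1}A$, $L$ is the input length, and $\omega$ bounds the entries of optimal solutions. For approximate solutions with a maximum weight basis, it states a bound of
\[
\tO\big(\sqrt n\,m\,\bar\chi^3\kappa_A^2\|A\|_F^4\big).
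\]
The journal version of the latter bound is quoted in \cite{OptScal} as $\tO(n^{1.5}\bar\chi^2L)$. The paper identifies the normalization of block-encodings as the obstacle to quantum preconditioning, and suggests studying regularization.

Later work \cite{Wu,OptScal} states bounds of $\tO(n^{1.5}\kappa_0L)$ queries, where $\kappa_0$ is the condition number at the starting point. Maximum volume bases are used in \cite{Samp}. On the negative side, Graven and Nannicini \cite{GN} show that solutions of the refining problems of \cite{GSW} can grow exponentially, and Binkowski \cite{Bink} gives practical lower bounds for particular hybrid QIPMs. These negative results concern specific algorithms.

We prove upper and lower bounds for the hybrid model itself. In the first two theorems, $\|A\|\le1$, and the algorithm is given $\chi\ge\chi_A$, a number $R$ such that some optimal pair has $\|x^*\|,\|y^*\|\le R$, and $\zeta\in(0,R/2]$. For a solvable LOP, any $R\ge\chi\max\{\|b\|,\|c\|\}$ is valid. Put
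\[
\kappa_*=\min\{\chi,R/\zeta\}.
\]

\begin{theorem}\label{thm:upper}
There is a hybrid algorithm that finds a $\zeta$-solution with $\|x\|,\|y\|=O(R\log^2(R/\zeta))$ using
\[
Q=n\kappa_*\log^2(R/\zeta)\cdot\operatorname{polylog}\big(n\kappa_*\log(R/\zeta)\big),\qquad P=O\big(\log^3(R/\zeta)\big).
\]
It uses $\tO(n\kappa_*+n^{1.5})$ other gates, QRAM accesses and classical operations.
\end{theorem}

No interior point or nondegeneracy assumption is needed. A QLSA with tomography and iterative refinement solves one $n\times n$ system of condition number $\kappa$ with $\tO(n\kappa)$ queries \cite{CGJ,vA,Hark}. So, for $m=\Theta(n)$, the entire optimization costs no more than this bound for the worst basis system, up to logarithmic factors.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for all $n=2m$ and $1\le P\le c_0\min\{n,\kappa_*\}$, every hybrid algorithm for the problem of Theorem~\ref{thm:upper} has
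\[
Q\ge c_0\,\frac{n\kappa_*}{P^2\log n}.
\]
This holds even if the algorithm only has to find $x$ with $\|Ax-b\|\le\zeta$.
\end{theorem}

Lower bounds for tomography \cite{vA} do not imply Theorem~\ref{thm:lower}, because a single exact product can reveal a hidden vector completely.

\begin{theorem}\label{thm:nogo}
There is a constant $c_0>0$ such that, for all large $n$ divisible by $4$ and all $0<\zeta\le n^{-3}$, some family of LOPs has the following properties.
\begin{enumerate}
\item The matrix $A$ contains an identity basis, and its singular values lie in $[1,2.5]$.
\item All optimal solutions satisfy $\|x^*\|_\infty,\|s^*\|_\infty\le2$.
\item A feasible point with $s^0=\one$ and $\|x^0-\one\|\le1/n$ is given.
\item With normalization $4$, every hybrid algorithm that finds $x\ge0$ with $\|Ax-b\|\le\zeta$ and $c^Tx\le\opt+\zeta$ has $P\ge c_0n$ or $Q\ge c_0/(n^{3/2}\zeta)$.
\end{enumerate}
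\end{theorem}

The fixed-basis analysis in \cite{MWACT}, and the analyses in \cite{Wu,OptScal}, bound every refinement round by $\tO(\sqrt n)$ products and a number of queries polynomial in $n$, $\|A\|$, $\kappa_A$, $\kappa_0$ and $\omega$. All of these parameters except $n$ are constant in Theorem~\ref{thm:nogo}. Reaching $\zeta=n^{-C}$ takes $O(C\log n)$ rounds, so for a large constant $C$ such a bound per round contradicts the theorem. Reloading rescaled copies of $A$ into QRAM does not avoid this (Remark~\ref{rem:reload}). The convergence statements of those papers are not affected.

Our lower bounds do not apply to algorithms that work with the digits of the entries of $A$. These include factorization-based methods \cite{CLS,JKZ} and the quantum algorithm of Apers and Gribling \cite{AG}. A close classical relative of Theorem~\ref{thm:upper} is the first order method of Cole et al.\ \cite{CHTV}, whose number of products is polynomial in $n$ and cubic in a circuit imbalance measure of $A$.

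Section~\ref{sec:newton} introduces a regularized Newton system and its quantum solution. Section~\ref{sec:qipm} uses it to solve strongly monotone complementarity problems. Section~\ref{sec:ir} reduces a LOP to a few such problems and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} compares the resulting complexities.

\section{Newton Step using a Regularized System}\label{sec:newton}
Let $K\in\Rb^{N\times N}$ satisfy $\|K\|\le1$ and $u^TKu\ge0$ for all $u$. Let $\kappa\ge1$, $q\in\Rb^N$ and $d\in[0,\infty]^N$. The \emph{regularized complementarity problem} asks for $u$ such that
\begin{equation}\label{RCP}\tag{RCP}
u\ge-d,\qquad w:=u+\kappa(Ku+q)\ge0,\qquad w_i=0\ \text{ whenever }u_i>-d_i .
\end{equation}
It is a strongly monotone variational inequality, so it has a unique solution $(u^*,w^*)$. Until Section~\ref{sec:err} we assume
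\[
\|u^*\|\le\Lambda:=6\sqrt N ,
\]
and our goal is to locate $u^*$ within distance $\Lambda/2$.

Replace $d_i$ by $\min\{d_i,2\Lambda\}$ and $q_i$ by $\min\{q_i,3\Lambda\}$. This preserves $u^*$: a modified bound is inactive, and a modified $q_i$ gives $w_i^*>0$ both before and after the change. Also, $w^*\ge0$ implies $q_i\ge-2\Lambda$. We may therefore assume that $d$ is finite and $\|q\|\le18N$.

We smooth the complementarity condition with the functions
\[
\phi(a)=\ln(1+e^a),\qquad \psi(a)=e^{-a}+\ln(1+e^{-a}),\qquad h(a)=1+e^{-a},
\]
applied to vectors coordinatewise. The function $\phi$ is a standard smoothing function \cite{CM}, and taking Newton steps in the parameter $a$ follows the idea of log-domain methods \cite{Perm}. Differentiation and the inequalities $t/(1+t)\le\ln(1+t)\le t$ give
\begin{equation}\label{eq:curve}
0<\phi'=\frac1h\le\phi,\qquad 0<-\psi'=h-\frac1h\le\psi,\qquad \phi\psi\le2,\qquad \psi\le2h,\qquad |h'|\le h .
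\end{equation}

For $a\in\Rb^N$ and $0<\beta\le\kappa$, let $H=\diag(h(a))$. The Newton step $v=v(a,\beta)$ and the associated point $(u,w)$ are defined by
\begin{equation}\label{eq:newton}
u+d=\phi(a)+H^{-1}v,\qquad w=\psi(a)-(H-H^{-1})v,\qquad w=u+\beta(Ku+q).
\end{equation}
Put $\rho(a)=\phi(a)-\psi(a)-d=a-e^{-a}-d$, so that $u-w=\rho(a)+Hv$. Eliminating $w$ gives the \emph{regularized Newton system}
\begin{equation}\label{RNS}\tag{RNS}
\underbrace{\begin{bmatrix}I&-H^{-1}\\ \frac\beta\kappa H^{-1}K&\frac1\kappa I\end{bmatrix}}_{\mathcal M}
\begin{bmatrix}u\\v\end{bmatrix}
=\begin{bmatrix}\phi(a)-d\\-\frac1\kappa H^{-1}(\rho(a)+\beta q)\end{bmatrix}.
\end{equation}
Its right-hand side can be formed without a product with $K$. Its condition number is bounded independently of $a$, as the next lemma shows.

\begin{lemma}\label{lem:cond}
Let $C=\beta H^{-1}KH^{-1}$. Then $\|(I+C)^{-1}\|\le1$ and $\|(I+C)^{-1}(I-C)\|\le1$. Moreover, $\|\mathcal M\|\le2$ and $\|\mathcal M^{-1}\|\le4\kappa$.
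\end{lemma}
\begin{proof}
Since $z^TCz\ge0$, we have $\|(I+C)z\|\ge\max\{\|z\|,\|(I-C)z\|\}$. This proves the first two bounds, because $I-C$ commutes with $(I+C)^{-1}$. Since $H\succeq I$, every block of $\mathcal M$ has norm at most $1$. If $\mathcal M(u,v)=(r_1,r_2)$, then
\[
u=r_1+H^{-1}v,\qquad (I+C)v=\kappa r_2-\beta H^{-1}Kr_1 .
\]
Thus $\|v\|\le\kappa(\|r_1\|+\|r_2\|)$ and $\|u\|\le\|r_1\|+\|v\|$, which gives the last bound.
\end{proof}

\begin{lemma}\label{lem:near}
Suppose $\|v\|_\infty\le1/2$. Then $u+d>0$, $w>0$, and
\[
\|(u,v)\|\le2\Lambda,\qquad \|H^{-1}(u-w)\|\le2\Lambda .
\]
If also $\beta=\kappa$, then $\|\phi(a)-d-u^*\|\le\Lambda/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:curve}, the ratios $(u_i+d_i)/\phi(a_i)$ and $w_i/\psi(a_i)$ lie in $[1/2,3/2]$, and at least one of them is at most $1$. Hence $w^T(u+d)\le3N$. Let $\lambda=\beta/\kappa\le1$. We have
\[
w-\lambda w^*=u-\lambda u^*+\beta K(u-u^*).
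\]
Take the inner product with $u-u^*=(u+d)-(u^*+d)$. Nonnegativity and $(w^*)^T(u^*+d)=0$ give
\begin{equation}\label{eq:mono}
(u-\lambda u^*)^T(u-u^*)\le w^T(u+d)\le3N .
\end{equation}
Equivalently, $\|u-\frac{1+\lambda}2u^*\|^2\le3N+(\frac{1-\lambda}2)^2\|u^*\|^2$. Therefore $\|u\|\le\Lambda+\sqrt{3N}$. The two displayed bounds follow from $\|v\|\le\sqrt N/2$ and $\|H^{-1}w\|\le3\sqrt N$. If $\lambda=1$, then \eqref{eq:mono} gives $\|u-u^*\|\le\sqrt{3N}$, and so $\|\phi(a)-d-u^*\|\le\sqrt{3N}+\sqrt N/2\le\Lambda/2$.
\end{proof}

Let $\ell(a,\beta)=a+v(a,\beta)$ be the result of a full Newton step. It is insensitive to $a$ whenever $\|v\|_\infty$ is small, even if $\|v\|$ is large.

\begin{lemma}\label{lem:deriv}
Along a differentiable curve $(a,\beta)$, at every point where $\|v\|_\infty\le1/2$,
\[
\|\dot\ell\|\le\|v\|_\infty\|\dot a\|+2\Lambda|\dot\beta|/\beta .
\]
\end{lemma}
\begin{proof}
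Let $r_i=v_i\dot a_i\,h'(a_i)/h(a_i)$, so that $\|r\|\le\|v\|_\infty\|\dot a\|$. The first two equations of \eqref{eq:newton} give
\[
\dot u=H^{-1}(\dot\ell-r),\qquad \dot u-\dot w=H(\dot\ell+r).
\]
The third gives $\dot u-\dot w+\beta K\dot u=(\dot\beta/\beta)(u-w)$. Multiplying by $H^{-1}$, we obtain
\[
(I+C)\dot\ell=-(I-C)r+(\dot\beta/\beta)H^{-1}(u-w).
\]
Now apply Lemmas~\ref{lem:cond} and~\ref{lem:near}.
\end{proof}

\subsection{Solving RNS by QLSA+QTA}
A vector is block-encoded as a matrix with one column. We use the following standard facts \cite{GSLW,CGJ}.
\begin{enumerate}
\item[(F1)] Sums, block matrices and products of $O(1)$ block-encoded matrices can be block-encoded with $O(1)$ uses of each. Normalizations add for sums and block matrices, and multiply for products. After $\tO(N)$ operations to store it in QRAM, a vector or diagonal matrix can be block-encoded at polylogarithmic cost, with any normalization at least its norm.
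\item[(F2)] If a matrix is block-encoded with normalization $O(1)$ and its nonzero singular values are $\Omega(1/\kappa)$, then the projector onto its kernel can be block-encoded with $\tO(\kappa)$ uses.
\item[(F3)] From a block-encoding of a scalar $\sigma\in[1/2,1]$, one can block-encode $1/\sigma$ with normalization $O(1)$ and $\tO(1)$ uses.
\item[(F4)] If $g$ is block-encoded with normalization $\Gamma$ and $\|g\|\le r$, then it can be block-encoded with normalization $2r$ and $\tO(1+\Gamma/r)$ uses.
\end{enumerate}
These constructions are approximate, with cost polylogarithmic in the inverse error. We choose each error to be the permitted failure probability divided by a sufficiently large polynomial in $N\kappa$, and absorb their total effect into the failure probability.

We will subtract Newton steps from one another, so we need them with a known normalization. The following proof uses the augmented-kernel idea of Dalzell \cite{Dal}.

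\begin{lemma}\label{lem:qlsa}
Suppose $\|v(a,\beta)\|_\infty\le1/2$. After $\tO(N)$ classical operations, $v(a,\beta)$ can be block-encoded with a known normalization $O(\Lambda)$. Each use costs $\tO(\kappa)$ queries to $K$ and other gates.
\end{lemma}
\begin{proof}
Write \eqref{RNS} as $\mathcal Mz=r$, and let $\Gamma=2\Lambda$. Then $\|z\|\le\Gamma$ and $\|r\|\le2\Gamma$. So $[\mathcal M,\,-r/\Gamma]$ can be block-encoded with normalization $O(1)$. Its nonzero singular values are at least $1/(4\kappa)$, and its kernel is spanned by $(z/\Gamma,1)$. The last column of the kernel projector is
\[
\sigma\cdot(z/\Gamma,\,1),\qquad \sigma=(1+\|z\|^2/\Gamma^2)^{-1}\in[1/2,1].
\]
Thus (F2) provides block-encodings of both $\sigma v/\Gamma$ and $\sigma$. By (F3) and (F1), we can divide the first by the second.
\end{proof}

The next lemma is $\ell_\infty$-tomography by sampling, as in \cite{KLP}, followed by thresholding.

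\begin{lemma}\label{lem:qta}
Let $g\in\Rb^N$ be block-encoded with normalization $\Gamma$, and let $\|g\|\le r$ and $0<\eta\le r$. With $\tO((\Gamma+r)r/\eta^2)$ uses we can find, with high probability, a vector $\tilde g$ with $\|\tilde g-g\|_\infty\le\eta$ and $\|\tilde g\|\le\|g\|$.
\end{lemma}
\begin{proof}
Use (F4) to prepare the amplitudes $f=g/(2r)$. Let $\xi=\eta/(16r)$, and measure $\tO(1/\xi^2)$ copies. By the Chernoff bound, the square roots $f'_i$ of the empirical frequencies are all within $\xi$ of $|f_i|$. Also $\|f'\|\le1$, so we can repeat the procedure with the amplitudes $(f+f')/2$. This gives numbers $f''_i$ within $3\xi/2$ of $\max\{f_i,0\}$. Then $2r(2f''-f')$ is within $8r\xi=\eta/2$ of $g$ in every coordinate. Move each coordinate toward zero by $\eta/2$, stopping at zero. The result satisfies $|\tilde g_i-g_i|\le\eta$ and $|\tilde g_i|\le|g_i|$.
\end{proof}

\section{Regularized Quantum Interior Point Method}\label{sec:qipm}
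The method raises $\beta$ from nearly $0$ to $\kappa$ in $\tO(\sqrt N)$ steps, while the classical vector $a$ follows $\ell(a,\beta)$ in the $\ell_\infty$-norm. It never reads a full Newton step. Instead, it estimates the change in $\ell$ over dyadic time intervals, a schedule taken from robust classical interior point methods \cite{DLY}, which build on \cite{CLS}. A correction learned from an interval of length $p$ is applied gradually over the next $p$ steps. This keeps $a$ slow enough for Lemma~\ref{lem:deriv} to be useful.

Let $p(k)$ be the largest power of $2$ that divides $k\ge1$, and let
\[
I_k=\{i\ge1:\ i\le k<i+p(i)\}.
\]
For a positive integer $J$, set
\[
T=2^J,\qquad \theta=\frac1{56J^3},\qquad \gamma=7J^2\theta=\frac1{8J},\qquad \tau=\frac{\theta}{4\Lambda},\qquad \beta_k=\kappa e^{-(T-k)\tau}.
\]
Choose the least $J$ for which $\beta_0\le\theta/(42N)$. Then $T=\tO(\sqrt N)$. We write $v^k=v(a^k,\beta_k)$ and $\ell^k=a^k+v^k$. These two vectors are available only through block-encodings.

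\begin{algorithm}[ht]
\caption{Regularized QIPM}\label{alg:qipm}
\begin{algorithmic}[1]
\STATE Find $a^0\ge0$ with $\|\rho(a^0)\|\le\theta/2$ by coordinatewise bisection.
\STATE $\hat\ell^0\gets a^0$ and $a^1\gets a^0$
\FOR{$k=1,\dots,T-1$}
\STATE Block-encode $g^k=\ell^k-\ell^{k-p(k)}$ using Lemma~\ref{lem:qlsa} and (F1).
\STATE Obtain $\tilde g^k$ from Lemma~\ref{lem:qta} with $r=\theta p(k)$ and $\eta=\theta$.
\STATE $\hat\ell^k\gets\hat\ell^{k-p(k)}+\tilde g^k$ and $\Delta^k\gets\hat\ell^k-\hat\ell^{k-1}$
\STATE $a^{k+1}\gets a^k+\sum_{i\in I_k}\Delta^i/p(i)$
\ENDFOR
\STATE Return $\hat u=\phi(a^T)-d$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
In this subsection we assume that each call of Lemma~\ref{lem:qta} succeeds whenever its hypotheses hold.

\begin{lemma}\label{lem:track}
For $0\le k\le T$ we have $\|v^k\|_\infty\le2\gamma$. For $1\le k\le T$ we have $\|\ell^k-\ell^{k-1}\|\le\theta$.
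\end{lemma}
\begin{proof}
Eliminating $u$ from \eqref{RNS} gives
\[
(I+C)v=-H^{-1}\big(\rho(a)+\beta K(\phi(a)-d)+\beta q\big).
\]
Since $a^0\ge0$, we have $\|\phi(a^0)-d\|=\|\rho(a^0)+\psi(a^0)\|\le3\sqrt N$. Hence $\|v^0\|\le\theta/2+21N\beta_0\le\theta$.

Suppose that the claims hold up to an index $k<T$. Then all calls through iteration $k$ meet their hypotheses, so $\|\tilde g^i-g^i\|_\infty\le\theta$ and $\|\tilde g^i\|\le\theta p(i)$ for $1\le i\le k$.

\emph{The estimates.} The map $i\mapsto i-p(i)$ reaches $0$ in at most $J$ steps. Together with $\|\hat\ell^0-\ell^0\|\le\theta$, this gives
\[
\|\hat\ell^i-\ell^i\|_\infty\le(J+1)\theta,\qquad \|\Delta^i\|_\infty\le(2J+3)\theta .
\]
The difference $\hat\ell^{i-1}-\hat\ell^{i-p(i)}$ is a sum of estimates $\tilde g$ over intervals of total length $p(i)-1$. Therefore $\|\Delta^i\|\le2\theta p(i)$.

\emph{The classical iterate.} The set $I_k$ contains at most one index for each value of $p(i)$, so $|I_k|\le J$. It follows that
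\[
\|a^{k+1}-a^k\|\le2J\theta .
\]
Summing the updates of $a$ gives
\[
\hat\ell^k-a^k=\sum_{i\in I_k}\Big(1-\frac{k-i}{p(i)}\Big)\Delta^i .
\]
Consequently $\|v^k\|_\infty\le(J+1)\theta+J(2J+3)\theta\le\gamma$.

\emph{The next step.} Move $(a,\ln\beta)$ linearly from $(a^k,\ln\beta_k)$ to $(a^{k+1},\ln\beta_{k+1})$ in unit time. As long as $\|v\|_\infty\le2\gamma$, Lemma~\ref{lem:deriv} gives
\[
\|\dot\ell\|\le2\gamma\cdot2J\theta+2\Lambda\tau=\theta,\qquad \|\dot v\|\le(2J+1)\theta<\gamma .
\]
Since $\|v\|_\infty\le\gamma$ initially, it cannot reach $2\gamma$ on this segment. Both claims follow for $k+1$.
\end{proof}

\subsection{Complexity}
\begin{theorem}\label{thm:half}
If $\|u^*\|\le\Lambda$, then with high probability Algorithm~\ref{alg:qipm} returns $\hat u\ge-d$ with $\|\hat u-u^*\|\le\Lambda/2$. It uses $\tO(N\kappa)$ queries to $K$, no products, and $\tO(N\kappa+N^{1.5})$ other operations.
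\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:track} and~\ref{lem:near}, since $\beta_T=\kappa$ and $2\gamma\le1/2$. With $p=p(k)$, write
\[
g^k=v^k-v^{k-p}+(a^k-a^{k-p}).
\]
The last term is known classically and has norm at most $\theta p+\sqrt N$. So $g^k$ is block-encoded with normalization $O(\Lambda+\theta p)=\tO(\sqrt N)$. Iteration $k$ therefore makes $\tO(\sqrt N\,p(k))$ uses of Lemma~\ref{lem:qlsa}. Since $\sum_{k<T}p(k)\le JT$, there are $\tO(N)$ uses in total, each of cost $\tO(\kappa)$. Each iteration also takes $\tO(N)$ classical operations.
\end{proof}

\subsection{Reaching high precision}\label{sec:err}
\begin{corollary}\label{cor:rcp}
Given an instance of \eqref{RCP}, a bound $r\ge\|u^*\|$ and $\epsilon\in(0,1)$, we can find $\hat u$ with $\|\hat u-u^*\|\le\epsilon r$. This takes $\lceil\log_2(1/\epsilon)\rceil$ runs of Algorithm~\ref{alg:qipm} and equally many products with $K$.
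\end{corollary}
\begin{proof}
Start from $\hat u=0$. Suppose $\hat u\ge-d$ and $\|\hat u-u^*\|\le r$. The vector $\Lambda(u^*-\hat u)/r$ has norm at most $\Lambda$ and solves \eqref{RCP} with data
\[
d'=\Lambda(d+\hat u)/r,\qquad q'=\Lambda(\hat u/\kappa+K\hat u+q)/r .
\]
Applying Theorem~\ref{thm:half} to this instance halves $r$ and preserves $\hat u\ge-d$.
\end{proof}

\section{Iteratively Refined QIPM for Linear Optimization}\label{sec:ir}
A \emph{refining problem} is a tuple $(b,c,\bar x,\bar y,R,S)$ such that $\bar x\ge0$ and $\mathrm{LO}(b,c)$ has an optimal pair with $\|x^*-\bar x\|\le R$ and $\|y^*-\bar y\|\le S$. One proximal point step \cite{Rock} solves it to limited precision.

\begin{lemma}\label{lem:prox}
Given a refining problem and $\kappa\ge12$, we can find a complementary triple with
\[
\|Ax-b\|\le6R/\kappa,\quad \|A^Ty+s-c\|\le6S/\kappa,\quad \|x-\bar x\|\le2R,\quad \|y-\bar y\|\le2S .
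\]
This takes $O(\log\kappa)$ products and $O(\log\kappa)$ runs of Algorithm~\ref{alg:qipm} with $N=n+m$.
\end{lemma}
\begin{proof}
Use the variables $u=((x-\bar x)/R,\,(y-\bar y)/S)$ and the data
\[
K=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad
q=\begin{bmatrix}(c-A^T\bar y)/S\\(A\bar x-b)/R\end{bmatrix},\qquad
d=\begin{bmatrix}\bar x/R\\ \infty\end{bmatrix}.
\]
An optimal pair gives a solution $u^\circ$ of the variational inequality for $Ku+q$ on $\{u\ge-d\}$, with $\|u^\circ\|\le\sqrt2$. Adding the variational inequalities for $u^\circ$ and for the solution $u^*$ of \eqref{RCP} gives $(u^*)^T(u^*-u^\circ)\le0$. Hence $\|u^*\|\le\sqrt2$, and Corollary~\ref{cor:rcp} yields $\hat u$ with $\|\hat u-u^*\|\le1/\kappa$. Put
\[
u^+=\max\{\hat u-K\hat u-q,\,-d\},\qquad w^+=u^+-\hat u+K\hat u+q .
\]
Then $w^+\ge0$, and $w_i^+=0$ whenever $u_i^+>-d_i$. We have $u^*=\max\{u^*-Ku^*-q-u^*/\kappa,\,-d\}$ and $\|I-K\|\le\sqrt2$. Therefore $\|u^+-u^*\|\le2\sqrt2/\kappa$, so that $\|u^+\|\le2$ and $\|u^+-\hat u\|\le4/\kappa$. It follows that
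\[
\|w^+-Ku^+-q\|=\|(I-K)(u^+-\hat u)\|\le6/\kappa .
\]
Take the pair $(x,y)$ corresponding to $u^+$, and let $s$ be $S$ times the first block of $w^+$.
\end{proof}

To repeat this step without increasing $\kappa$, we need a proximity result of the type in \cite{CGST,DNV}. We include a proof to obtain the constant $\chi_A$. For every positive diagonal $D$, the matrix $DA^T(ADA^T)^{-1}$ is a convex combination of the matrices $A_B^{-1}$, padded with zero rows \cite{BT}. Hence
\begin{equation}\label{eq:dikin}
\|DA^T(ADA^T)^{-1}\|\le\chi_A .
\end{equation}

\begin{lemma}\label{lem:proximity}
Suppose that $\mathrm{LO}(b,c)$ has optimal solutions.
\begin{enumerate}
\item Every primal optimum $x'$ of $\mathrm{LO}(b',c)$ is within $\chi_A\|b-b'\|$ of a primal optimum of $\mathrm{LO}(b,c)$.
\item Every dual optimum $y'$ of $\mathrm{LO}(b,c')$ is within $\chi_A\|c-c'\|$ of a dual optimum of $\mathrm{LO}(b,c)$.
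\end{enumerate}
\end{lemma}
\begin{proof}
Say that $g\ne0$ \emph{conforms} to $z$ if $g_iz_i>0$ whenever $g_i\neq0$. By Gordan's theorem, if no vector of a subspace $W$ conforms to $z$, then $z=D\xi$ for some $\xi\in W^\perp$ and some nonnegative diagonal $D$.

1. Let $x$ be the optimum nearest to $x'$, and let $z=x-x'$. Suppose $g\in\ker A$ conforms to $z$. For small $t>0$, the point $x'+tg$ is feasible for $b'$, so $c^Tg\ge0$. Then $x-tg$ is a nearer optimum, a contradiction. Thus $z=DA^T\lambda$ for some $\lambda$. By \eqref{eq:dikin}, the vector $z_t=(D+tI)A^T\lambda$ satisfies $\|z_t\|\le\chi_A\|Az_t\|$. Let $t\to0$.

2. Let $s'=c'-A^Ty'$. Choose a dual optimum $(y,s)$ that minimizes the norm of $z=s-s'$. Suppose $A^T\lambda$ conforms to $z$. For small $t>0$, the point $y'-t\lambda$ is feasible for $c'$, so $b^T\lambda\ge0$. Then $y+t\lambda$ is optimal and has a nearer slack, a contradiction. Thus $z=D\xi$ with $A\xi=0$. With $E=(D+tI)^{-1}$, the identity $A^T(y-y')=c-c'-z$ gives
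\[
y-y'=(AEA^T)^{-1}AE\,(c-c'+t\xi).
\]
Apply \eqref{eq:dikin} and let $t\to0$.
\end{proof}

The lemma controls $x$ only when $c$ is fixed, and $y$ only when $b$ is fixed. We therefore refine one side at a time, and absorb the residual of the other side into the data. A procedure for refining problems has \emph{quality} $(\epsilon_p,\epsilon_d,M)$ if it returns a complementary triple with
\[
\chi\|Ax-b\|\le\epsilon_pR,\quad \chi\|A^Ty+s-c\|\le\epsilon_dS,\quad \|x-\bar x\|\le MR,\quad \|y-\bar y\|\le MS .
\]

\begin{lemma}\label{lem:double}
Let $\epsilon_p,\epsilon_d\le1$. Two calls to a procedure of quality $(\epsilon_p,\epsilon_d,M)$ suffice to achieve quality $(3\epsilon_p,\epsilon_d^2,2M)$. Two calls also suffice to achieve quality $(\epsilon_p^2,3\epsilon_d,2M)$.
\end{lemma}
\begin{proof}
The first call returns a triple $(x_1,y_1,s_1)$ that is optimal for $\mathrm{LO}(b_1,c_1)$, where $b_1=Ax_1$ and $c_1=A^Ty_1+s_1$. The problem $\mathrm{LO}(b_1,c)$ is primal and dual feasible. By Lemma~\ref{lem:proximity}, it has a dual optimum within $\epsilon_dS$ of $y_1$, and a primal optimum within $R+\epsilon_pR\le2R$ of $\bar x$. So
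\[
(b_1,\,c,\,\bar x,\,y_1,\,2R,\,\epsilon_dS)
\]
is a refining problem. A second call on it gives the first claim by the triangle inequality. For the second claim, use $(b,c_1,x_1,\bar y,\epsilon_pR,2S)$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The tuple $(b,c,0,0,R,R)$ is a refining problem. If $R/\zeta\le\chi$, apply Lemma~\ref{lem:prox} once with $\kappa=6R/\zeta$.

Otherwise take $\kappa=108\chi$, so that Lemma~\ref{lem:prox} has quality $(1/18,1/18,2)$. Apply the two constructions of Lemma~\ref{lem:double} in succession. With four calls, they turn quality $(\epsilon,\epsilon,M)$ into quality $(9\epsilon^2,9\epsilon^2,4M)$. After $j$ levels of this recursion, we have $9\epsilon=2^{-2^j}$ and $M=2\cdot4^j$, and we have called Lemma~\ref{lem:prox} $4^j$ times. The least $j$ with $2^j\ge\log_2(R/\zeta)$ gives a $\zeta$-solution and has $4^j\le4\log_2^2(R/\zeta)$.

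In both cases $\kappa=O(\kappa_*)$. The numbers of products and of runs of Algorithm~\ref{alg:qipm} are $O(\log^2(R/\zeta)\log(2\kappa_*))$. Theorem~\ref{thm:half} and a union bound over these runs complete the proof.
\end{proof}

\begin{corollary}\label{cor:qram}
With QRAM, a $\zeta$-solution of a solvable LOP can be found in total time
\[
\tO\big(\operatorname{nnz}(A)+n^{1.5}+n\|A\|_F\,\chi_A\big),
\]
including the time to load $A$. Here $\|A\|_F\chi_A\le\sqrt m\,\kappa_A\bar\chi$. If $A$ contains an identity basis, then $\|A\|_F\chi_A\le\bar\chi^2$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} after dividing $A$ and $b$ by $\|A\|_F$ and adjusting $\zeta$. A $\zeta$-solution can be verified with two products, so $\chi$ can be found by doubling, with $R=\chi\max\{\|b\|,\|c\|\}$ for the scaled data. The inequalities follow from $\chi_A\le\bar\chi/\sigma_{\min}(A)$. With an identity basis we also have $\sigma_{\min}(A)\ge1$ and $\|A\|_F\le\bar\chi$.
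\end{proof}

\section{Lower Bounds for Hybrid Algorithms}\label{sec:lower}
We place many independent linear systems in a small perturbation of a known matrix. An algorithm that uses only products solves most of them with exponentially small probability. We then show that queries can raise this probability only slowly.

\subsection{Algorithms that use only products}
Let $\nu$ be even, and let $G\in\Rb^{\nu\times\nu}$ and $g\in\Rb^\nu$ have independent standard normal entries. We use three standard facts, in which $Z$ denotes an independent standard normal variable.
\begin{itemize}
\item $\Pr[\|G\|\le3\sqrt\nu]\to1$ as $\nu\to\infty$.
\item $\Pr[\sigma_{\min}(G)\le t/\sqrt\nu]\to1-e^{-t-t^2/2}$ for every fixed $t>0$ \cite{Edel}.
\item $\|G^{-1}g\|$ is distributed as $\|g\|/|Z|$. Indeed, by rotation invariance we may take $g$ along the first axis. The norm of the first column of $G^{-1}$ is the reciprocal of the distance from the first row of $G$ to the span of the other rows.
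\end{itemize}
Put $M_0=10^4$, and call $(G,g)$ \emph{regular} if
\[
\|G\|\le3\sqrt\nu,\qquad \|G^{-1}\|\le M_0\sqrt\nu,\qquad \|G^{-1}g\|\le M_0\sqrt\nu .
\]
For large $\nu$, this fails with probability at most $1/1280$. The next proof adapts the deflation argument of Braverman et al.\ \cite{BHSW}.

\begin{lemma}\label{lem:one}
There is a constant $\nu_0$ such that the following holds for $\nu\ge\nu_0$. Condition $(G,g)$ on being regular. An algorithm that is given $g$ and uses at most $\nu/2$ products with $G$ finds $\hat z$ with $\|\hat z-G^{-1}g\|\le\sqrt\nu$ with probability at most $p_0:=1-1/1280$.
\end{lemma}
\begin{proof}
It suffices to show that, without the conditioning, the failure probability is at least $1/640$. We may assume that exactly $\nu/2$ products are used.

We reveal extra information so that the unknown part of $G$ is always a square standard normal matrix $\tilde G$, in known orthonormal coordinates. Initially $\tilde G=G$. A product on the right is determined by $\tilde Gv$ for a known unit vector $v$. Reveal $\tilde Gv$, and also $\tilde G^Tv'$ for $v'=\tilde Gv/\|\tilde Gv\|$. In orthonormal bases starting with $v$ and $v'$,
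\[
\tilde G=\begin{bmatrix}*&*\\0&\tilde G'\end{bmatrix}.
\]
By rotation invariance, $\tilde G'$ is standard normal and independent of everything revealed. Its inverse is a block of $\tilde G^{-1}$, so $\sigma_{\min}(\tilde G)\le\sigma_{\min}(\tilde G')$. A product on the left is handled by transposition. At the end, $\tilde G$ has order $\nu/2$, is independent of $\hat z$, and satisfies $\sigma_{\min}(G)\le\sigma_{\min}(\tilde G)$.

Let $z=G^{-1}g$. For large $\nu$, we have $\Pr[\|z\|\le4\sqrt\nu]\ge3/4$. So if $\Pr[\|\hat z\|\le5\sqrt\nu]<1/2$, the algorithm fails with probability at least $1/4$.

Otherwise let $t=1/80$. For large $\nu$, we have $\Pr[\sigma_{\min}(\tilde G)\le t/\sqrt\nu]\ge t/2$. By independence, the event
\[
\|\hat z\|\le5\sqrt\nu\quad\text{and}\quad\sigma_{\min}(G)\le t/\sqrt\nu
\]
has probability at least $t/4$. Success on this event implies $\|z\|\le6\sqrt\nu$. Then the component of $g$ along the last left singular vector of $G$ has absolute value at most $6t$. Since $g$ is independent of $G$, this event and success occur together with probability at most $2t\cdot5t$. The failure probability is thus at least $t/4-10t^2=1/640$.
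\end{proof}

Now take $k$ independent pairs $(G_i,g_i)$, each conditioned on being regular. Put
\[
\mathbf G=\diag(G_1,\dots,G_k),\qquad \mathbf g=(g_1,\dots,g_k),\qquad \mathbf z=\mathbf G^{-1}\mathbf g .
\]

\begin{lemma}\label{lem:many}
There is a constant $c_1\in(0,1)$ such that, for $\nu\ge\nu_0$, an algorithm that is given $\mathbf g$ and uses at most $\nu/2$ products with $\mathbf G$ finds $\hat z$ with
\begin{equation}\label{eq:task}
\|\mathbf G\hat z-\mathbf g\|\le c_1\sqrt k
\end{equation}
with probability at most $e^{-c_1k}$.
\end{lemma}
\begin{proof}
We use the direct product argument of \cite{NRS}. A product with $\mathbf G$ consists of one product with each block, and we reveal these one at a time. Given the history, the blocks remain independent, and the law of each depends only on its own products. Let $V_i$ be the best conditional probability of solving block $i$, in the sense of Lemma~\ref{lem:one}, with its remaining products. A product with block $i$ does not increase $V_i$ in expectation and leaves every other $V_j$ unchanged. So $\prod_{i\in I}V_i$ is a supermartingale for each fixed set $I$. Hence all blocks in $I$ are solved with probability at most $p_0^{|I|}$.

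A block with residual at most $1/M_0$ is solved. Thus \eqref{eq:task} leaves at most $\epsilon k$ blocks unsolved, where $\epsilon=(c_1M_0)^2$. Its probability is at most
\[
\sum_{j\le\epsilon k}\binom kj\,p_0^{(1-\epsilon)k}\le\big((e/\epsilon)^\epsilon\,p_0^{1-\epsilon}\big)^k,
\]
which is at most $e^{-c_1k}$ if $c_1$ is small enough.
\end{proof}

\subsection{Removing the quantum queries}
The following lemma combines the hybrid method \cite{BBBV} with the expansion used for fractional queries \cite{CGMSY}.

\begin{lemma}\label{lem:guess}
Consider a random instance whose query unitary $U$ has dimension $D\ge2$ and satisfies $\|U-U_0\|\le\delta$, where $U_0$ is a fixed unitary. Suppose that every algorithm with $P$ products and no queries succeeds with probability at most $e^{-E}$, where $E\ge2$. Then every algorithm with $P$ products and $Q$ queries that succeeds with probability at least $2/3$ has
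\[
Q\delta\ge\max\Big\{\frac13,\ \frac{E}{15\ln D}\Big\}.
\]
\end{lemma}
\begin{proof}
Store all measurement outcomes in a record register. The final state is
\[
V_QO_QV_{Q-1}\cdots O_1V_0|0\rangle ,
\]
where the $O_i$ are the queries. The isometries $V_i$ depend on the instance only through the classical input and the answers to products. Let $\Pi$ project onto the records that give a correct output. For a vector $\Phi$ that depends on the instance, define the seminorm $|\Phi|=(\mathbb E\|\Pi\Phi\|^2)^{1/2}$.

Write $O_i=O_i^0+\Delta_i$, where $O_i^0$ uses $U_0$ in place of $U$, and expand the final state. Consider a term with $j$ factors $\Delta_i$. Its seminorm is at most $\delta^j$.

For a second bound, expand each $\Delta_i$ into $D^2$ (controlled) matrix units, with coefficients of modulus at most $\delta$. A matrix unit is a fixed contraction, so it is one outcome of a measurement that makes no query. Each of the $D^{2j}$ resulting vectors is therefore a branch of an algorithm with $P$ products and no queries. The term thus has seminorm at most $\delta^jD^{2j}e^{-E/2}$.

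With $\lambda=Q\delta$, we conclude that
\[
\sqrt{2/3}\le\sum_{j\ge0}\frac{\lambda^j}{j!}\min\{1,\,D^{2j}e^{-E/2}\}.
\]
The right side is at most $e^{-1}+e^\lambda-1$, so $\lambda\ge1/3$. Next, use $\min\{1,X\}\le X^{1/(2\ln D)}$ to bound the right side by $\exp(e\lambda-E/(4\ln D))$. This gives $E/(4\ln D)\le e\lambda+0.21\le3.4\lambda$.
\end{proof}

For a real matrix $A$ with $\|A\|\le1/\sqrt2$, we use the block-encoding
\[
U_A=\begin{bmatrix}A&(I-AA^T)^{1/2}\\(I-A^TA)^{1/2}&-A^T\end{bmatrix}.
\]
We have $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|/\sqrt2$ whenever $X,Y\succeq I/2$. Hence any two such matrices satisfy
\begin{equation}\label{eq:lip}
\|U_A-U_{A_0}\|\le2\|A-A_0\| .
\end{equation}

\subsection{Hard instances}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu$ be the least even integer that is at least $\max\{2P,\nu_0\}$. Put
\[
k=\Big\lfloor\frac m{2\nu}\Big\rfloor,\qquad \delta=\frac{6M_0\nu}{c_1\kappa_*}.
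\]
If $c_0$ is small enough, then $c_1k\ge2$ and $\delta\le1$. Define
\[
F=\diag\Big(\frac{\delta\,\mathbf G}{3\sqrt\nu},\ I_{m-k\nu}\Big),\qquad A=\tfrac12[F,\,-F],\qquad b=\frac{\zeta}{c_1\sqrt k}(\mathbf g,0),\qquad c=0 .
\]
Then $\|A\|=1/\sqrt2$ and $\chi_A=2\|F^{-1}\|\le6M_0\nu/\delta\le\chi$.

Write $x=(x^+,x^-)$, and let $\sigma=6\sqrt\nu\,\zeta/(c_1\delta\sqrt k)$. The equation $Ax=b$ says that $x^+-x^-=(\sigma\mathbf z,0)$. So there is an optimal pair with $y^*=0$ and
\[
\|x^*\|=\sigma\|\mathbf z\|\le\sigma M_0\sqrt{k\nu}=\zeta\kappa_*\le R .
\]
The instance is therefore admissible. If $\|Ax-b\|\le\zeta$, then the first $k\nu$ coordinates of $(x^+-x^-)/\sigma$ satisfy \eqref{eq:task}.

A product with $A$ can be simulated by one product with $\mathbf G$. Setting $\mathbf G=0$ gives a fixed matrix $A_0$ with $\|A-A_0\|\le\delta$. By Lemmas~\ref{lem:many} and~\ref{lem:guess} and by \eqref{eq:lip},
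\[
2Q\delta\ge\frac{c_1k}{15\ln(m+n)} .
\]
Since $k=\Theta(n/P)$ and $\delta=\Theta(P/\kappa_*)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Let $r=n/4$ and $k=\lceil2/c_1\rceil$, and let $\nu$ be the largest even integer with $k\nu\le r/2$. Then $\nu=\Theta(n)$. Put
\[
\delta=\frac{24M_0\nu\sqrt r\,\zeta}{c_1}=\Theta(n^{3/2}\zeta),\qquad \sigma=\frac1{2M_0\sqrt\nu},
\]
and define $F\in\Rb^{r\times r}$ and $f\in\Rb^r$ by
\[
F=\frac{\one\one^T}r+\frac\delta{3\sqrt\nu}\diag(\mathbf G,0),\qquad f=\frac{\delta\sigma}{3\sqrt\nu}(\mathbf g,0).
\]
The LOP has variables $x=(x_1,x_2,x_3,x_4)$ and data
\[
A=\begin{bmatrix}I&I&0&0\\F&0&I&-I\end{bmatrix},\qquad b=\begin{bmatrix}2\cdot\one\\F\one+f\end{bmatrix},\qquad c=(0,0,\one,\one).
\]

The middle two column blocks form an identity basis, so $\sigma_{\min}(A)\ge1$. Also $\|A\|\le\sqrt2+1+\delta\le2.5$ for large $n$. This proves part 1.

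The vector $\xi^*=(\sigma\mathbf z,-\sigma\mathbf z,0)$ satisfies $F\xi^*=f$ and $\|\xi^*\|_\infty\le1/2$. So $(\one+\xi^*,\one-\xi^*,0,0)$ is optimal, and $\opt=0$. Every primal optimum has $x_3=x_4=0$ and $x_1+x_2=2\cdot\one$. Every dual optimum has $s_1=s_2=0$ and $s_3+s_4=2\cdot\one$. This proves part 2.

For part 3, take $x^0=(\one,\one,\one+f/2,\one-f/2)$ and $y^0=(-\one,0)$. Then $s^0=\one$, and $\|x^0-\one\|\le\|f\|\le\delta\sqrt k/2\le1/n$ for large $n$.

Now let $x$ be a valid output, and let $\xi=x_1-\one$. Since $\|x_3-x_4\|\le c^Tx\le\zeta$, we have $\|F\xi-f\|\le2\zeta$. The last row of $F$ gives $|\one^T\xi|/r\le2\zeta$. Let $\hat z$ consist of the first $k\nu$ coordinates of $\xi/\sigma$. Then
\[
\|\mathbf G\hat z-\mathbf g\|\le\frac{3\sqrt\nu}{\delta\sigma}\cdot2\zeta(1+\sqrt r)\le c_1 ,
\]
so $\hat z$ satisfies \eqref{eq:task}. Forming $b$ takes one extra product with $\mathbf G$. If $P+1\le\nu/2$, then Lemmas~\ref{lem:many} and~\ref{lem:guess}, together with \eqref{eq:lip} for $A/4$, give $Q\delta/2\ge1/3$. This proves part 4.
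\end{proof}

\begin{remark}\label{rem:reload}
The fixed-basis method of \cite{MWACT} repeatedly loads matrices $D_1AD_2$ into QRAM, where $D_1$ and $D_2$ are diagonal. Theorem~\ref{thm:nogo} remains true when the standard QRAM block-encodings of these matrices may be queried, with $n^{3/2}$ replaced by $n^{5/2}\log n$.

To see this, let $A_0$ be obtained by setting $\mathbf G=0$. Each entry of $D_1AD_2$ equals the corresponding entry of $D_1A_0D_2$ up to a factor $1+O(n\delta)$. In particular, the normalization is known to this relative precision. The circuit has $O(\log n)$ layers of controlled rotations. Their angles have the form $\arctan\sqrt{S_1/S_0}$, where $S_0$ and $S_1$ are sums of squared entries. Each angle changes by $O(n\delta)$, and the signs do not change. So the two unitaries differ by $O(n\delta\log n)$, for every choice of $D_1$ and $D_2$. The proof of the bound $1/3$ in Lemma~\ref{lem:guess} uses only such a norm bound.
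\end{remark}

\section{Conclusion}\label{sec:concl}
For algorithms that use polylogarithmically many classical products, the worst-case query complexity of linear optimization is $\widetilde\Theta(n\min\{\chi,R/\zeta\})$. The proofs have three consequences for the design of QIPMs.
\begin{itemize}
\item Regularization bounds the condition number of every Newton system by $O(\chi)$. No basis needs to be selected or inverted.
\item Following the whole path costs as many linear solves as reading one vector, up to logarithmic factors.
\item Iterative refinement removes the polynomial dependence on precision, but it cannot replace the conditioning of the bases by the conditioning of $A$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & QRAM queries & Classical operations\\ \hline
Classical interior point method \cite{JKZ} & none & matrix multiplication time\\
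Fixed basis \cite{MWACT} & $n^2\kappa_{\hat A}\|\hat A\|\omega^2\ {}^\dagger$ & $n^{2.5}$\\
Maximum weight basis \cite{MWACT} & $n^{1.5}\bar\chi^3\kappa_A^2\|A\|_F^4$ & $n^{2.5}$\\
Dual barrier \cite{Wu} & $n^{1.5}\kappa_0\ {}^\dagger$ & $n^{2.5}$\\
Almost exact QIPM \cite{OptScal} & $n^{1.5}\kappa_0\ {}^\dagger$ & $n^{2}$\\
Corollary~\ref{cor:qram} & $n\|A\|_F\chi_A\le n^{1.5}\kappa_A\bar\chi$ & $\operatorname{nnz}(A)+n^{1.5}$\\ \hline
\end{tabular}
\caption{Stated complexities for $m=\Theta(n)$, omitting $L$ and logarithmic factors. A dagger marks a bound whose cost per refinement round is incompatible with Theorem~\ref{thm:nogo}.}\label{tab}
\end{table}

Table~\ref{tab} compares the bounds. With QRAM, a dense problem with $\|A\|_F\chi_A=O(n)$ is solved in $\tO(n^2)$ time. In general $\chi_A$ can be exponentially large, so we do not claim a speedup for all LOPs.

Two gaps remain. Theorem~\ref{thm:lower} loses a factor $P^2$, so the exact tradeoff is open when polynomially many products are allowed. Our hard instances also have $m=\Theta(n)$, and we do not know whether $\tO(m\chi)$ queries suffice when $m\ll n$.

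\end{document}
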